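# An Exact Communication Threshold for Learning Personalization Masks: Strongly Convex Clients with a Public Reference Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial-model personalized federated learning keeps some weights on each client and shares the others. The split is usually chosen by a heuristic. We determine how close to the best split a communication-efficient method can come. We consider $N\ge2$ clients with unrestricted local computation. Their losses are Lipschitz and $\mu$-strongly convex on a $d$-dimensional cube, and differ from a public reference loss by functions with $\delta$-Lipschitz gradients. The task is to match the loss of the best masks with prescribed update rates while using at most $K\ge1$ times as many personal weights. We prove that communication polynomial in $d$ and in the inverse relative accuracy suffices, in the worst case, if and only if**

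$$K\ \ge\ K^*=\Big\lceil 1+\frac{2\delta}{\mu}\Big(1-\frac1N\Big)\Big\rceil .$$

**Below $K^*$, some instances require $e^{\Omega(d)}$ uplink bits, even with a free downlink and constant relative accuracy. The positive result needs no bound on the condition number. Without a public reference, if the losses are continuously differentiable and their pairwise differences have $\Delta$-Lipschitz gradients, the threshold is $\Theta(1+\Delta/\mu)$. It equals exactly 2 when $0<\Delta\le\mu/6$.**

***Index Terms*—Personalized federated learning, partial model update, communication complexity, data heterogeneity.**

## I. Introduction

Federated clients rarely agree on a single model. Architecture-based personalization responds by splitting the weights into a shared part and a personal part. Early designs fix the split by layers [2], [3] or by channels [4]. The fraction of shared weights, called the *update rate*, is then a design parameter.

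Hu et al. [1] argue that a fixed empirical choice can miss the best architecture, and propose to search for it during training. In their method, `SRP-pFed`, the server samples update rates from a distribution with reinforced memory. Each client turns these rates into masks by weight magnitude and keeps the one with the smallest loss. The design economizes on the uplink, which is the slower direction. Their analysis bounds the gradient of the global objective up to a residual term. It does not compare the resulting masks with the best ones.

This leaves a basic question: *can a federation find a near-optimal personalization architecture with little communication at all?* Each client can examine its own loss as thoroughly as it likes. But the masks are coupled through the shared weights, and there are exponentially many of them.

We measure an architecture search by its *inflation*. This is the factor by which it must enlarge every personal part to match the loss of the best architecture. For ordinary sparse optimization, the best published inflation bounds are linear in the condition number [10]–[12]. We show that when communication is the scarce resource, the governing quantity is instead the heterogeneity of the clients' curvature.

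All our results concern Lipschitz, $\mu$-strongly convex losses on a cube and place no limit on local computation. Our contributions are the following.

- **A protocol.** Suppose every loss differs from a public reference by a function with $\delta$-Lipschitz gradient. We achieve inflation $K^*$ with polynomial communication, for arbitrary client-specific update rates (Theorem 1). One client speaks per round, and the losses may be nonsmooth.
- **A matching lower bound.** For every $N\ge2$, $\delta>0$ and real $1\le K<K^*$, some instances force exponential uplink communication (Theorem 3). Thus the threshold is always an integer, and it jumps from 1 to 2 as soon as $\delta$ is positive.
- **Removing the reference.** Suppose the losses are continuously differentiable and only pairwise similar. A second protocol then attains the threshold up to a constant factor, with polylogarithmic dependence on the accuracy (Theorem 2 and Corollary 1).

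## II. Related Work

**Personalization in FL:** Convergence for a given split is analyzed in [5]. Element-wise masks are selected by importance scores in [1], [6]. Statistical rates for linear models with unknown sparse deviations appear in [7]. The communication lower bounds of [8] concern a convex penalized objective with no masks to choose. We know of no earlier exponential communication lower bound for choosing the masks.

**Sparse optimization:** For condition number $\kappa$, iterative hard thresholding has inflation $O(\kappa^2)$ [9]. Liu and Barber [10] obtain any factor above $2\kappa-1$ with other thresholding operators. Axiotis and Sviridenko [11], [12] obtain $O(\kappa)$ by adaptive regularization. Lin, Mirrokni and Woodruff [13] rule out $O(\kappa^{1-\gamma})$ in polynomial time, for restricted condition numbers and under a small-set expansion hypothesis. These are the closest results to ours. They concern running time for a single loss, whereas our threshold concerns communication and is unconditional.

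**Similarity and communication:** Similarity of Hessians is known to control the number of rounds in distributed convex optimization [14], [15]. Here it controls which solutions can be reached at all. We use several classical ideas:

- Averaging random sparse points is Maurey's method [16].
- Our tests and multiplicative updates follow the boosting proof of the regularity and dense model theorems [17].
- Letting a player send a point that discredits many candidates is in the spirit of protocols for problems with few witnesses [18], [19].
- The second protocol uses a symmetry argument like Clarkson's [20].
- Embedding set disjointness in a large family of nearly unrelated solutions follows Nisan [21].

## III. Proposed Method

### A. System Model

*1) **Personalized Objective**:* There are $N\ge2$ clients with weights $a_i>0$ summing to one. Client $i$ alone knows its loss $f_i$ on $\mathcal W=[-1,1]^d$. For a tuple of models $x=(x_1,\dots,x_N)$, the objective is

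$$F(x)=\sum_{i=1}^N a_if_i(x_i).$$

A reference loss $h$, such as the loss on a public dataset, is known to everyone unless stated otherwise. So are the weights and the constants $\mu,\delta,G$ of Assumptions 1–3 in Section IV. We put

$$B=G\sqrt d+\delta d,\qquad \chi=1+\frac{2\delta}{\mu}\Big(1-\frac1N\Big),\qquad K^*=\lceil\chi\rceil .$$

Each loss varies by at most $2B$ on $\mathcal W$. For an accuracy $0<\varepsilon\le B$, we call $\varepsilon/B$ the relative accuracy.

*2) **Partial Model Architectures**:* Client $i$ has an integer budget $s_i$ of personal weights, that is, update rate $p_i=1-s_i/d$. Define

$$\mathcal C(s)=\big\{x\in\mathcal W^N:\ \text{for some } w,\ \|x_i-w\|_0\le s_i\text{ for all }i\big\},\qquad \mathrm{OPT}=\min_{x\in\mathcal C(s)}F(x).$$

Thus $x_i$ agrees with a global model $w$ under a client-specific mask, as in [1]. The benchmark optimizes all masks and all weights. Averaging the global models and taking unions of personal sets shows that

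$$z^1,\dots,z^K\in\mathcal C(s)\quad\Longrightarrow\quad \tfrac1K\textstyle\sum_k z^k\in\mathcal C(Ks).\tag{1}$$

*3) **Protocols**:* Clients exchange bits with the server, and may use shared randomness and arbitrary local computation. A protocol has *inflation $K$ and accuracy $\varepsilon$* if, on every admissible instance, it ends with client $i$ holding a model $\hat x_i$ such that

$$\hat x\in\mathcal C(Ks)\ \text{ always},\qquad \mathbb E F(\hat x)\le \mathrm{OPT}+\varepsilon .$$

Its cost is the worst-case total number of uplink bits. Our protocols also use only polynomially many downlink bits. We write $D=d+\sum_is_i$ for the number of free parameters. The notation $\tilde O$ hides polylogarithmic factors in $d,N,K$ and $B/\varepsilon$.

### B. Candidates and Tests

Let $J=\lceil 2B/\varepsilon\rceil$. The *candidates* $\mathcal Z$ are the points of $\mathcal C(s)$ whose entries are multiples of $1/J$. Rounding all entries by the same rule preserves equalities between them and changes $F$ by at most $G\sqrt d/J$. A candidate is specified by $w$ and by $s_i$ position–value pairs for each client. Hence a best candidate $z^*$ satisfies

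$$F(z^*)\le\mathrm{OPT}+\varepsilon/2,\qquad\text{and}\qquad \ln|\mathcal Z|\le D\ln\big(d(2J+1)\big).\tag{2}$$

Fix an integer $K\ge1$. The family $\mathcal T$ of *tests* consists of the following functions of $z\in\mathcal Z$ and their negatives:

$$z_{j,k},\qquad \frac{\|z_j\|^2}{d},\qquad \frac{K}{G\sqrt d}\Big[h\Big(\frac{z_j+b}{K}\Big)-h\Big(\frac bK\Big)\Big].\tag{3}$$

Here $j\in[N]$, $k\in[d]$, and $b$ ranges over sums of $K-1$ grid points of $\mathcal W$. Every test takes values in $[-1,1]$. Since $h$ is public, a test can be named with $\tilde O(d)$ bits. For distributions $P,P'$ on $\mathcal Z$, define the seminorm

$$\|P-P'\|_{\mathcal T}=\max_{\varphi\in\mathcal T}\big(\mathbb E_P\varphi-\mathbb E_{P'}\varphi\big).$$

### C. Architecture Search with Reinforced Memory

The parties maintain a public distribution $\Pi$ on candidates. Each client looks for a distribution that is good for its own loss and that the tests cannot distinguish from $\Pi$. With $\lambda_i=3B(a_i+1/N)$, its value is

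$$\Phi_i(\Pi)=\min_P\big\{a_i\,\mathbb E_Pf_i(z_i)+\lambda_i\|\Pi-P\|_{\mathcal T}\big\}.\tag{4}$$

By the minimax theorem for finite games,

$$\Phi_i(\Pi)=\max_{\pi}\ \min_{z\in\mathcal Z}\big\{a_if_i(z_i)+\lambda_i\,\mathbb E_{\varphi\sim\pi}[\mathbb E_\Pi\varphi-\varphi(z)]\big\},\tag{5}$$

where $\pi$ ranges over distributions on $\mathcal T$. Note that $\sum_i\lambda_i=6B$.

**Algorithm 1 (search with a public reference).**

1. Let $\Pi_1$ be uniform on $\mathcal Z$. Set $T=\lceil288B^2\varepsilon^{-2}\ln|\mathcal Z|\rceil$ and $\zeta=\sqrt{2\ln|\mathcal Z|/T}$.
2. For $t=1,\dots,T$:
   - The server selects client $i$ with probability $\lambda_i/(6B)$.
   - That client finds a maximizer $\pi$ of (5) at $\Pi_t$, and uploads one test $\varphi_t\sim\pi$.
   - The server broadcasts the test. Everyone sets $\Pi_{t+1}(z)\propto\Pi_t(z)e^{-\zeta\varphi_t(z)}$.
3. The server draws a round $t$ and a client $l$ uniformly and independently.
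4. Client $l$ finds a minimizer $P_l$ of (4) at $\Pi_t$, and uploads $K$ independent draws from it. Their average is the output.

The clients' distributions may have disjoint supports, so the algorithm does not try to find a candidate on which they agree. It shows instead that an average of $K$ draws from one client's distribution is good enough for the whole federation.

### D. Adaptation Without a Public Reference

Now suppose that only the server knows $h$, and that $h$ and the $f_i$ are continuously differentiable. Equip tuples with the inner product $\langle x,y\rangle=\sum_ia_i\langle x_i,y_i\rangle$, and take norms and gradients accordingly. Put $H(x)=\sum_ia_ih(x_i)$, $R=F-H$ and $\tau=\varepsilon/24$. Subtracting constants, we may assume that all losses vanish at $0$.

**Algorithm 2 (leave-one-out elimination, $K\ge2$).** Initially all candidates are *live*. Repeat steps 1–3 for $T'=\lceil K\ln(8B|\mathcal Z|/\varepsilon)\rceil$ rounds, or until none is live.

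1. The server averages $K-1$ independent uniform live candidates to obtain $u$, and sends $u_i$ to client $i$.
2. The clients upload rounded values of $f_i(u_i)$ and $\nabla f_i(u_i)$. From them the server obtains $\hat R$ and $\hat g$ with $|\hat R-R(u)|\le\tau$ and $\|\hat g-\nabla R(u)\|\le\tau/(2\sqrt d)$. It forms
$$\tilde F(y)=H(y)+\hat R+\langle\hat g,y-u\rangle .$$
3. For each live $z$, let $r=z-u$ and $y=u+r/K$. The server records $y$ with the score
$$U=\tilde F(y)+\frac{\delta}{2K^2}\|r\|^2 .$$
It deletes $z$ if
$$\langle\nabla\tilde F(y),z-y\rangle\ge-\sigma,\qquad\text{where }\ \sigma=\tau+\frac{\delta(K-1)}{K^2}\|r\|^2.$$

The output is the recorded point with the smallest score.

## IV. Convergence Analysis

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex on $\mathcal W$, with $\mu>0$.*

**Assumption 2.** *Each $f_i$ and $h$ is $G$-Lipschitz on $\mathcal W$.*

**Assumption 3.** *Each $e_i=f_i-h$ has a $\delta$-Lipschitz gradient on $\mathcal W$.*

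Linear terms do not affect $\delta$. For example, the labels in a generalized linear model with canonical link enter the loss linearly. Label heterogeneity therefore has no effect on the threshold.

For a distribution $P$ on $\mathcal Z$, let $\bar z$ be the average of $K$ independent draws. Define

$$A_j(P)=\mathbb Ef_j(\bar z_j),\qquad V_j(P)=\mathbb E_P\|z_j-\mathbb E_Pz_j\|^2 .$$

**Lemma 1.** *Under Assumptions 1–3, for all $P,P'$ and $j$,*

$$A_j(P')\le\mathbb E_{P'}f_j(z_j)-\frac\mu2\Big(1-\frac1K\Big)V_j(P'),\tag{6}$$

$$A_j(P)\le A_j(P')+\frac\delta KV_j(P')+3B\|P-P'\|_{\mathcal T}.\tag{7}$$

*Proof.* The variance of $\bar z_j$ is $1/K$ times that of one draw. Jensen's inequality for the convex function $f_j-\frac\mu2\|\cdot\|^2$ gives (6).

For (7), let $\varrho=\|P-P'\|_{\mathcal T}$, and let $m,m'$ be the means of $z_j$ under $P,P'$. The first two kinds of tests in (3) give

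$$\|m-m'\|\le\sqrt d\,\varrho,\qquad |V_j(P)-V_j(P')|\le3d\varrho .$$

Next replace the $K$ draws from $P$ by draws from $P'$, one at a time. At each replacement, condition on the other draws, whose $j$-th components sum to some $b$. The third kind of test shows that the expectation of $h(\bar z_j)$ changes by at most $G\sqrt d\,\varrho/K$. The total change is at most $G\sqrt d\,\varrho$.

Finally, Assumption 3 gives

$$|\mathbb Ee_j(\bar z_j)-e_j(m)|\le\frac{\delta}{2K}V_j(P),$$

and likewise for $P'$. Since $e_j$ is $2G$-Lipschitz, $|e_j(m)-e_j(m')|\le2G\sqrt d\,\varrho$. Adding these bounds,

$$A_j(P)-A_j(P')\le3G\sqrt d\,\varrho+\frac{\delta}{2K}\big(2V_j(P')+3d\varrho\big).$$

This implies (7). □

**Lemma 2.** *Suppose Assumptions 1–3 hold and $K\ge\chi$. Fix $\Pi$, and let $P_i$ attain (4). Then*

$$\frac1N\sum_{l=1}^N\sum_{j=1}^Na_jA_j(P_l)\le\sum_{i=1}^N\Phi_i(\Pi).$$

*Proof.* Put $\varrho_i=\|\Pi-P_i\|_{\mathcal T}$, so that $\|P_l-P_j\|_{\mathcal T}\le\varrho_l+\varrho_j$. Fix $j$. For the $N-1$ indices $l\ne j$, apply (7) with $P=P_l$ and $P'=P_j$, and then (6). For $l=j$, apply only (6). This gives

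$$\frac1N\sum_lA_j(P_l)\le\mathbb E_{P_j}f_j(z_j)+\frac{V_j(P_j)}K\Big[\Big(1-\frac1N\Big)\delta-\frac\mu2(K-1)\Big]+3B\Big(\varrho_j+\frac1N\sum_l\varrho_l\Big).$$

The square bracket is nonpositive exactly when $K\ge\chi$. Multiply by $a_j$ and sum over $j$. The coefficient of $\varrho_i$ becomes $3B(a_i+1/N)=\lambda_i$. □

**Theorem 1.** *Under Assumptions 1–3, for all weights and budgets, Algorithm 1 with $K=K^*$ has inflation $K^*$ and accuracy $\varepsilon$. It uploads*

$$\tilde O\big(dD\,B^2/\varepsilon^2+K^*D\big)\ \text{bits}.$$

*Proof.* Feasibility follows from (1). Evaluate the inner minimum in (5) at $z^*$ and sum over the clients. Since client $i$ is selected with probability $\lambda_i/(6B)$,

$$\sum_i\Phi_i(\Pi_t)\le F(z^*)+6B\;\mathbb E\big[\mathbb E_{\Pi_t}\varphi_t-\varphi_t(z^*)\ \big|\ \Pi_t\big].$$

For any sequence of functions with values in $[-1,1]$, exponential weights [22, Thm. 2.2] satisfies

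$$\sum_{t=1}^T\big(\mathbb E_{\Pi_t}\varphi_t-\varphi_t(z^*)\big)\le\frac{\ln|\mathcal Z|}\zeta+\frac{\zeta T}2=\sqrt{2T\ln|\mathcal Z|}.$$

Lemma 2 and (2) now give

$$\mathbb EF(\hat x)\le\frac1T\sum_t\mathbb E\sum_i\Phi_i(\Pi_t)\le F(z^*)+6B\sqrt{\frac{2\ln|\mathcal Z|}T}\le\mathrm{OPT}+\varepsilon .$$

The uplink carries $T$ tests and $K$ candidates, which gives the stated cost. □

**Remark 1.** *If the losses are $L$-smooth, no public data are needed. Take $h=\frac{L+\mu}4\|\cdot\|^2$, enlarging $G$ if necessary. Then $\delta=(L-\mu)/2$, and Theorem 1 gives inflation $\lceil1+(1-1/N)(\kappa-1)\rceil$ for $\kappa=L/\mu$. A reference with $\delta\le\mu/2$ gives inflation at most 2, however large $\kappa$ is.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, $h$ and the $f_i$ are continuously differentiable, and only the server knows $h$. Let $K\ge2$ be an integer with*

$$\mu(K-1)^2\ge2\delta(2K-1).\tag{8}$$

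*Then Algorithm 2 has inflation $K$ and accuracy $\varepsilon$, and uploads $\tilde O(KNdD)$ bits. Condition (8) holds for $K=\lceil4\delta/\mu+3/2\rceil$, and for $K=2$ when $\delta\le\mu/6$.*

*Proof.* Each recorded point is an average of $K$ candidates, so it is feasible by (1). In the weighted norm, $F$ is $\mu$-strongly convex, $\nabla R$ is $\delta$-Lipschitz, and $\mathcal W^N$ has diameter $2\sqrt d$. Since $y-u=r/K$ and $z-y=(K-1)r/K$, we have

$$F(y)-2\tau\le U\le F(y)+\frac{\delta}{K^2}\|r\|^2+2\tau,\qquad \big|\langle\nabla\tilde F(y)-\nabla F(y),z-y\rangle\big|\le\sigma.\tag{9}$$

*Deletion is safe.* If $z$ is deleted, then $\langle\nabla F(y),z-y\rangle\ge-2\sigma$. Strong convexity, (8) and (9) give

$$F(z)\ge F(y)-2\sigma+\frac{\mu(K-1)^2}{2K^2}\|r\|^2\ge F(y)-2\tau+\frac\delta{K^2}\|r\|^2\ge U-4\tau .$$

So once $z^*$ has been deleted, the output has loss at most $F(z^*)+6\tau$.

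*Deletion is frequent.* By (9), every live $z$ with $\langle\nabla F(y),z-y\rangle\ge0$ is deleted. Let $z^1,\dots,z^{K-1}$ be the server's draws, and let $z^K$ be one more independent uniform live candidate. The point $y$ associated with $z^K$ is the average of all $K$ draws. Hence

$$\sum_{k=1}^K\langle\nabla F(y),z^k-y\rangle=0 .$$

Some term is nonnegative. By exchangeability, the last term is nonnegative with probability at least $1/K$. Each round therefore deletes at least a $1/K$ fraction of the live candidates in expectation.

After $T'$ rounds, some candidate survives with probability at most $|\mathcal Z|e^{-T'/K}\le\varepsilon/(8B)$. That event contributes at most $\varepsilon/4$ to the expected excess loss. Together with $6\tau=\varepsilon/4$ and (2), this proves the accuracy bound. Each round uploads $\tilde O(Nd)$ bits, and $T'=\tilde O(KD)$. The two stated choices of $K$ satisfy (8) by substitution. □

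## V. Communication Lower Bound

We now show that $K^*$ cannot be lowered by any amount. Dividing all losses by $\mu$, we assume $\mu=1$ in the construction. Fix $\delta>0$ and $1\le K<K^*$, and put $M=K^*-1$. Then $1\le M<\chi$. Increasing $K$ only makes the task easier, so we may assume

$$K=M+1-\gamma,\qquad 0<\gamma\le1 .$$

Set

$$\beta=\frac12\Big(\frac\chi M-1\Big)>0,\qquad \gamma'=\frac{\gamma}{2(M+1)}.$$

The reference loss will force the clients to use nearly the same mixture of certain sparse patterns. The budget will then permit only $M$ patterns in that mixture. Such a mixture cannot compete with a single pattern that every client favors.

### A. Hard Instances

*1) **Constants**:* Choose an integer $m\ge3$ such that $\eta=2/m$ satisfies

$$\binom{M+1}2\eta<\frac\gamma2,\qquad 2\delta\eta\le\frac\beta4 .$$

Next choose $0<\xi\le1/2$ so small that $\theta_0=2\xi\sqrt m/\gamma'$ is less than 1 and

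$$\xi+(1+2\delta)(4\xi+2\theta_0)\le\beta/4.\tag{10}$$

Finally, put

$$q=\Big\lceil\frac{NK}{\xi^2}\Big\rceil,\quad \Gamma=\frac{N(1+\beta)(q+1)}{\xi^2},\quad \Theta=8(q+1)\Gamma,\quad \Lambda=\frac{\Theta^2m}{\xi}.$$

All these constants depend only on $N,\delta,K$. Let $s$ be a large integer, and set

$$n=ms,\qquad d=(N+q)n,\qquad \nu=(q+1)s .$$

*2) **Patterns**:* There is a family $\mathcal F$ of $\lfloor e^{s/m^2}\rfloor$ subsets of $[n]$, each of size $s$, whose pairwise intersections have size at most $\eta s$. To see this, split $[n]$ into $s$ groups of size $m$, and form each set by choosing one uniform element per group. By Hoeffding's inequality, a given pair violates the bound with probability at most $e^{-2s/m^2}$. A union bound completes the argument.

Split the $d$ coordinates into $N$ *client blocks* and $q$ *key blocks*, each of length $n$. For $b\in\mathbb R^n$, let $\Psi_ib\in\mathbb R^d$ equal $b$ on client block $i$ and on every key block, and zero elsewhere. Write $\mathbf 1_S\in\mathbb R^n$ for the indicator of $S$, and $c_i\in\mathbb R^d$ for the indicator of client block $i$. For distinct $S,S'\in\mathcal F$,

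$$\|\Psi_i\mathbf 1_S\|^2=\nu,\qquad 0\le\langle\Psi_i\mathbf 1_S,\Psi_i\mathbf 1_{S'}\rangle\le\eta\nu.\tag{11}$$

*3) **Losses**:* Client $i$ holds a private subfamily $\mathcal A_i\subseteq\mathcal F$. Define

$$\mathcal P=\operatorname{conv}\{\Psi_i\mathbf 1_S:i\in[N],\,S\in\mathcal F\},\qquad C_i=\operatorname{conv}\big(\{0\}\cup\{\Psi_i\mathbf 1_S:S\in\mathcal A_i\}\big),$$

and

$$\begin{aligned}
g_i(x)&=\tfrac12\|x\|^2+\delta\operatorname{dist}^2(x,C_i),\\
f_i(x)&=g_i(x)+\tfrac\Lambda2\operatorname{dist}^2(x,\mathcal P)-\Theta\langle c_i,x\rangle,\\
h(x)&=\tfrac{1+\delta}2\|x\|^2+\tfrac\Lambda2\operatorname{dist}^2(x,\mathcal P).
\end{aligned}$$

The reference $h$ does not depend on the private inputs. Squared distance to a convex set is convex, so Assumption 1 holds. Assumption 2 holds with $G=(1+2\delta+2\Lambda+\Theta)\sqrt d$. Moreover,

$$\nabla(f_i-h)(x)=\delta\big(x-2\operatorname{proj}_{C_i}x\big)-\Theta c_i .$$

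Reflection in a closed convex set is nonexpansive, so Assumption 3 holds.

We use equal weights $a_i=1/N$ and the common budget $s_i=s$. Put $v=\nu/2-\Theta s$.

### B. The Loss Gap

**Lemma 3.**

*(a) If some $S$ belongs to every $\mathcal A_i$, then $\mathrm{OPT}\le v$.*

*(b) Suppose the $\mathcal A_i$ are pairwise disjoint. If $x_1,\dots,x_N$ all agree outside a set of at most $NKs$ coordinates, then $F(x)\ge v+\beta\nu/2$. In particular, this holds for every $x\in\mathcal C(Ks)$.*

*Proof.* For (a), take $x_i=\Psi_i\mathbf 1_S$. Let $w$ equal $\mathbf 1_S$ on the key blocks and zero elsewhere. Then $\|x_i-w\|_0=s$ and $f_i(x_i)=v$.

For (b), call the exceptional coordinates *open*. We may assume $F(x)\le v+\beta\nu/2$, since otherwise there is nothing to prove.

*Step 1: each model is close to a mixture of patterns.* Let $r_i=\operatorname{dist}(x_i,\mathcal P)$. Write

$$\operatorname{proj}_{\mathcal P}x_i=(1-\omega_i)\Psi_ib_i+\omega_iy_i ,$$

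where $\omega_i\in[0,1]$, $b_i\in\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\}$, and $y_i\in\mathcal P$ vanishes on client block $i$. Then $\langle c_i,x_i\rangle\le(1-\omega_i)s+\sqrt n\,r_i$, and therefore

$$\frac\Lambda2r_i^2-\Theta\langle c_i,x_i\rangle\ge-\Theta s+\Theta s\omega_i+\frac\Lambda4r_i^2-\frac{\Theta^2n}\Lambda .$$

Let $\rho_i=\|x_i-\Psi_ib_i\|$. Since $\rho_i\le r_i+2\omega_i\sqrt\nu$, we have $\rho_i^2\le2r_i^2+8\omega_i\nu$. Our constants satisfy $\Lambda\ge8\Gamma$, $\Theta s=8\Gamma\nu$ and $\Theta^2n/\Lambda\le\xi\nu$. Hence

$$f_i(x_i)\ge g_i(x_i)-\Theta s-\xi\nu+\Gamma\rho_i^2.\tag{12}$$

Since $g_i\ge0$, the assumed bound on $F$ gives $\frac\Gamma N\sum_i\rho_i^2\le(1+\beta)\nu$. Thus

$$\rho_i\le\xi\sqrt s\qquad\text{for every }i.\tag{13}$$

*Step 2: the mixtures nearly coincide.* Some key block has at most $NKs/q\le\xi^2s$ open coordinates. On its remaining coordinates the models agree, so by (13) the part of $b_i-b_j$ there has norm at most $2\xi\sqrt s$. All entries of $b_i-b_j$ lie in $[-1,1]$. Hence

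$$\|b_i-b_j\|\le3\xi\sqrt s\qquad\text{for all }i,j.\tag{14}$$

*Step 3: at most $M$ patterns matter.* Some client block $i_0$ has a set $O$ of at most $Ks$ open coordinates. Write

$$b=b_{i_0}=\sum_S\alpha_S\mathbf 1_S$$

as a convex combination. For $j\ne i_0$, the vector $\Psi_jb_j$ vanishes on this block, and $x_j=x_{i_0}$ there outside $O$. By (13), $\|b_{O^c}\|\le2\xi\sqrt s$.

Call $S\in\mathcal F$ *covered* if $|S\setminus O|\le\gamma's$. If $M+1$ sets were covered, then

$$|O|\ge(M+1)(1-\gamma')s-\binom{M+1}2\eta s>(M+1-\gamma)s=Ks ,$$

a contradiction. So the family $\mathcal S$ of covered sets has at most $M$ members.

Let $\theta=\sum_{S\notin\mathcal S}\alpha_S$. Nonnegativity and the Cauchy–Schwarz inequality give

$$\theta\gamma's\le\|b_{O^c}\|_1\le2\xi\sqrt{ns}.$$

Hence $\theta\le\theta_0$. Put $u_i=\sum_{S\in\mathcal S}\alpha_S\Psi_i\mathbf 1_S$. From (13) and (14),

$$\|x_i-u_i\|\le(4\xi+\theta_0)\sqrt\nu,\qquad \sum_{S\in\mathcal S}\alpha_S^2\ge\frac{(1-\theta_0)^2}M.\tag{15}$$

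*Step 4: such a mixture has large loss.* By (11), $\|u_i\|^2\ge\nu\sum_{S\in\mathcal S}\alpha_S^2$. Let

$$u_i'=\sum_{S\in\mathcal S\setminus\mathcal A_i}\alpha_S\Psi_i\mathbf 1_S .$$

By (11) again, $\langle u_i',u_i\rangle\ge\|u_i'\|^2$, and $\langle u_i',c\rangle\le\eta\nu$ for every $c\in C_i$. For such $c$,

$$\|u_i-c\|^2\ge2\langle u_i',u_i-c\rangle-\|u_i'\|^2\ge\nu\sum_{S\in\mathcal S\setminus\mathcal A_i}\alpha_S^2-2\eta\nu .$$

Each $S$ belongs to at most one $\mathcal A_i$. Averaging over the clients and using (15),

$$\frac1N\sum_ig_i(u_i)\ge\nu\Big[\frac\chi2\sum_{S\in\mathcal S}\alpha_S^2-2\delta\eta\Big]\ge\nu\Big[\frac\chi{2M}-\chi\theta_0-2\delta\eta\Big].$$

Since $0\in C_i$ and $\|u_i\|\le\sqrt\nu$, we have $\|\nabla g_i(u_i)\|\le(1+2\delta)\sqrt\nu$. Convexity and (15) yield

$$g_i(x_i)\ge g_i(u_i)-(1+2\delta)(4\xi+\theta_0)\nu .$$

Substitute these bounds into (12), and use $\chi\le1+2\delta$ and (10):

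$$F(x)\ge v+\nu\big[\beta-2\delta\eta-\xi-(1+2\delta)(4\xi+2\theta_0)\big]\ge v+\beta\nu/2 .\qquad\square$$

### C. The Exact Threshold

We use the following theorem of Bar-Yossef, Jayram, Kumar and Sivakumar [23]. Suppose $N$ players hold subsets of a universe of size $n_0$. The subsets are promised to be either pairwise disjoint, or to have one common element and be otherwise disjoint. Any randomized blackboard protocol that distinguishes these cases with error at most $1/5$ writes $\Omega(n_0/N^2)$ bits. Shared randomness saves at most $O(\log(Nn_0))$ bits [24].

**Theorem 3.** *Fix $N\ge2$, $\mu,\delta>0$ and a real number $1\le K<K^*$. There are constants $c,C>0$ such that the following holds for infinitely many $d$. There exist a public reference $h$, a common budget $s\ge cd$, a constant $G$ and an accuracy $\varepsilon$ with $B/\varepsilon\le C$, for which every protocol with inflation $K$ and accuracy $\varepsilon$ uploads at least $e^{cd}$ bits on some equally weighted instance satisfying Assumptions 1–3. The downlink and local computation may be unlimited, and the losses can be taken continuously differentiable.*

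*Proof.* Use the instances above with $\varepsilon=\beta\nu/8$. Both $B$ and $\varepsilon$ are proportional to $d$.

Given a disjointness instance on the universe $\mathcal F$, the players form their losses and simulate the protocol. They write each uplink message on the blackboard. The server has no private input, so every player can compute all downlink messages from the blackboard and the shared randomness.

If the inputs are pairwise disjoint, Lemma 3(b) shows that $F(\hat x)\ge v+4\varepsilon$ always.

If they have a common element, Lemma 3(a) gives $\mathbb EF(\hat x)\le v+\varepsilon$. In this case $F\ge v-2B$ on $\mathcal W^N$. By Markov's inequality,

$$\Pr[F(\hat x)\le v+2\varepsilon]\ge\frac{\varepsilon}{2B+2\varepsilon},$$

which is a positive constant.

After the simulation, each player writes its loss to within $\varepsilon/2$, using $O(1)$ bits. The players repeat this a constant number of times. They report a common element if some estimate of $F$ is below $v+3\varepsilon$. This solves disjointness with error at most $1/5$. The uplink cost is therefore $\Omega(|\mathcal F|)=e^{\Omega(d)}$. □

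**Corollary 1.** *Fix $N\ge2$ and $\mu>0$. Call a real $K\ge1$ attainable if inflation $K$ is achievable, for all weights, budgets and accuracies, with uplink polynomial in $d$ and $B/\varepsilon$.*

*(a) Under Assumptions 1–3 with a public reference, $K$ is attainable if and only if $K\ge K^*$.*

*(b) Suppose no reference is given. Let the $f_i$ be continuously differentiable, $\mu$-strongly convex and $G$-Lipschitz, and let every $\nabla(f_i-f_j)$ be $\Delta$-Lipschitz. Put $B=G\sqrt d+\Delta d$. The infimum $K_{\rm pair}$ of the attainable factors satisfies*

$$\Big\lceil1+\Big(1-\frac1N\Big)\frac\Delta\mu\Big\rceil\le K_{\rm pair}\le\Big\lceil\frac{4\Delta}\mu+\frac32\Big\rceil .$$

*Moreover, $K_{\rm pair}=2$ when $0<\Delta\le\mu/6$.*

*Proof.* Part (a) combines Theorems 1 and 3. When $\delta=0$, only Theorem 1 is needed.

For the upper bounds in (b), client 1 performs the server's computations in Algorithm 2, with $h=f_1$ and $\delta=\Delta$. Relaying its queries and output does not change the order of the cost. For the lower bound, which is trivial when $\Delta=0$, apply Theorem 3 with $\delta=\Delta/2$. □

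**Remark 2.** *The threshold $K^*$ is unchanged in two other standard settings. In the first, only the total $\sum_is_i$ is prescribed, so the update rates are chosen as well. In the second, all clients use one common mask. Theorem 1 applies because it competes with any set of grid candidates and outputs an average of $K$ of them. Theorem 3 applies because the solution in Lemma 3(a) has $Ns$ personal coordinates in either count, and Lemma 3(b) allows any $NKs$ open coordinates. The upper bound likewise covers layer-wise and channel-wise masks.*

### D. Limitations and Future Work

These results concern communication only. Both algorithms enumerate exponentially many candidates. Two clients with losses $\frac12\|Ax\mp b\|^2$ already encode sparse least squares with $\delta=0$, so [13] suggests that this cost cannot be removed in general. The search messages may also reveal personal weights, and we make no privacy claim.

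The analysis needs strong convexity and does not cover neural networks. The hard instances have a small constant personal fraction. Their condition number is independent of $d$ but large, so the threshold may be smaller when the condition number is also prescribed.

Two questions remain open. One is the exact constant in Corollary 1(b). The other is whether inflation $K^*$ can be reached with polylogarithmic dependence on the accuracy.

## VI. Conclusion

For Lipschitz, strongly convex clients with a public reference loss and unrestricted computation, we determined the worst-case price of learning which weights to personalize. Enlarging the personal parts by the factor $\lceil1+2(1-1/N)\delta/\mu\rceil$ makes polynomial communication sufficient. Any smaller factor requires exponential uplink communication on some instances. In this model, the price is set by the number of clients and by how much their curvatures differ relative to $\mu$.
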